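# How Many Experts Make Up for Never Learning the Outcomes?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mitina and Vereshagin showed that one can learn to combine the advice of three or more independent experts optimally without ever seeing an actual outcome. They also described the best strategy for experts with uniformly random competences.

We ask how much this strategy loses because the outcomes are hidden. Its regret is its excess error probability over the rule that knows the competences. If past outcomes were revealed, the least regret after $n$ events would be of order $1/n$ for any number $m\ge2$ of experts.

We prove that with hidden outcomes the regret is asymptotically $(8/3-2\ln2)/\sqrt{\pi n}$ for three experts, $(\pi/2)\ln n/n$ for four, and $c_m/n$ for $m\ge5$. Thus five experts are necessary and sufficient to make up for the outcomes within a constant factor. That factor is $1+(8/(3\pi))^{m+o(m)}$. One polynomial time strategy has regret of the optimal order for every $m\ge3$, also when the competences have any power law density.

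## 1 Introduction

Suppose that a clinic has every scan read by the same $m$ doctors and never finds out the true diagnosis. The clinic can still learn whom to trust, because good doctors agree with one another more often than bad ones. Would it learn much faster if it paid for a conclusive test after each decision?

We study this question in the model of Mitina and Vereshagin [8], also known as the one-coin Dawid–Skene model [5]. Outcomes are binary. Expert $i$ is right with an unknown probability $p_i\ge1/2$, his/her *competence*, and all mistakes are independent. The *regret* of a strategy is its error probability minus that of the best rule for known competences.

It is proved in [8] that every group of at least three experts with $p_i>1/2$ admits regret $O(\sqrt{\log n/n})$ after $n$ events, with a constant depending on the group. That paper also finds the optimal strategy for competences drawn independently and uniformly from $(1/2,1]$. It does not evaluate this strategy.

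Let $R_m(n)$ be the expected regret of that optimal strategy. Let $R_m^*(n)$ be the least expected regret when the $n$ past outcomes are revealed. For every $m\ge2$ we have $R^*_m(n)\sim c_m^*/n$. Our main result (Theorems 2 and 3) is that

$$
R_3(n)\sim\frac{8/3-2\ln 2}{\sqrt{\pi n}},\qquad
R_4(n)\sim\frac\pi2\cdot\frac{\ln n}{n},\qquad
R_m(n)\sim\frac{c_m}{n}\quad(m\ge5),
$$

where $c_m$ and $c_m^*$ are explicit integrals. So $n$ events with hidden outcomes are worth on the order of $\sqrt n$ events with revealed outcomes if there are three experts, $n/\ln n$ if there are four, and $n$ if there are five or more.

Here is the reason for the number five. When the two best experts disagree, only the other $m-2$ can tell us which of the two is better. They cannot do so if all their competences are within $n^{-1/2}$ of $1/2$. This has probability about $n^{-(m-2)/2}$, which is negligible compared with $1/n$ only for $m\ge5$. The work lies in showing that no other groups are more costly and in finding the constants.

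The closest results on this model are due to Bonald and Combes. In [2] they show that for a fixed, sufficiently competent group the regret decays exponentially. Their exponent degenerates near ties, and groups near ties determine $R_m(n)$. In [3] they show that the minimax error in estimating the competences has order $1/(\alpha\beta\sqrt n)$, where $\alpha$ and $\beta$ are the second and third largest of the numbers $2p_i-1$. We show that deciding is easier than estimating: regret $O(1/(\beta\sqrt n))$ is attainable for every group, and this cannot be improved. The papers [6, 7, 14] treat large crowds, and [6] finds the exact error exponent as $m$ grows. To our knowledge, even the order of $R_m(n)$ had not been determined for any $m\ge3$.

In regular parametric models, labeled and unlabeled observations are compared through their Fisher informations; see O'Neill [10] and Castelli and Cover [4]. Our formula for $c_m$ follows their idea. The present model is singular, however, and for $m=3,4$ the formula diverges. Singularities of such models have been studied for marginal likelihood and logarithmic loss at a fixed true distribution [11, 13].

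Section 2 gives the definitions. In Section 3 we construct a polynomial time strategy and bound its regret. Sections 4 and 5 prove the main result. In Section 6 we find how fast $c_m/c_m^*$ tends to 1. In Section 7 we determine what replaces the number five for other distributions of competence.

**Notation.** $\Phi$ is the standard normal distribution function; recall that $\int_0^\infty\Phi(-t)\,dt=1/\sqrt{2\pi}$ and $\int_0^\infty t\,\Phi(-t)\,dt=1/4$. The Euclidean norm is $|\cdot|$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $m$, except in Section 6.

## 2 The Regret

Outcomes and estimates take values $\pm1$, and the outcomes are independent and uniform. A *group* is a vector $r\in[0,1]^m$, where $r_i=2p_i-1$. Its third largest coordinate is $\beta=\beta(r)$. For $x\in\{\pm1\}^m$ let

$$
L_r(x)=\prod_i\frac{1+r_ix_i}2,\qquad q_r(x)=\frac{L_r(x)+L_r(-x)}2,\qquad \Delta_r(x)=\frac{L_r(x)-L_r(-x)}2 .
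$$

The vector $X$ of estimates of one event has distribution $q_r$, and $s_{ij}:=\mathrm E X_iX_j=r_ir_j$ for $i\ne j$. Expanding the products gives

$$
\Delta_r(x)=2^{-m}\sum_{|I|\text{ odd}}\ \prod_{i\in I}r_ix_i,\qquad\text{so}\qquad |\Delta_r(x)|\le\max_i r_i. \tag{1}
$$

If all $r_i<1$, put $w_i=\operatorname{artanh}r_i$ and $B=\prod_i\sqrt{1-r_i^2}=\prod_i\operatorname{sech}w_i$. Let $B_1$ be the same product without its first factor. Then

$$
q_r(x)=2^{-m}B\cosh(w\cdot x),\qquad \Delta_r(x)=2^{-m}B\sinh(w\cdot x),\qquad dr=B^2\,dw. \tag{2}
$$

A *strategy* $T$ receives the estimates of $n$ past events and the estimates $x$ of the current event, and returns $\pm1$. It is right with probability $\frac12+\frac12\sum_x\Delta_r(x)\,\mathrm E\,T(x)$. Hence the best rule for known $r$ is the weighted majority $\operatorname{sign}\Delta_r(x)$ [9]. We say that $T$ *deviates at* $x$ if $T(x)\Delta_r(x)<0$. The probability of this, over the past estimates, is denoted by $e_r(T,x)$.

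**Definition 1** The regret of $T$ on the group $r$ is
$$R(r,T)=\sum_x|\Delta_r(x)|\,e_r(T,x).$$
We put $R_m(n)=\min_T\int_{[0,1]^m}R(r,T)\,dr$. The same minimum over strategies that also receive the past outcomes is $R_m^*(n)$.

**Example 1** Let $m=2$ and $x_1\ne x_2$. Exchanging $r_1$ and $r_2$ preserves $q_r$ and reverses the sign of $\Delta_r(x)=x_1(r_1-r_2)/4$. So every strategy has average regret at least $\mathrm E|r_1-r_2|/4=1/12$. Following the first expert attains this. Thus $R_2(n)=1/12$ for all $n$.

Our lower bounds also pair groups on which $\Delta_r(x)$ has opposite signs. The answer of a strategy at $x$ is then a test between the two groups, and the following well known lemma applies (see the Appendix).

**Lemma 1** *Let $P,P'$ be distributions on a fixed finite set and $\chi^2=\sum(P'-P)^2/P$. Consider the least sum of the two error probabilities of a test between them based on $n$ observations.*

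*(a) It is at least $\frac12e^{-n\chi^2}$.*

*(b) If $P,P'$ vary with $n$, the values of $P$ are bounded away from $0$, and $n\chi^2$ is bounded, then it equals $2\Phi(-\frac12\sqrt{n\chi^2})+o(1)$.*

## 3 A Strategy Governed by the Third Best Expert

Let $m\ge3$ and $n\ge 2$. Put $\nu_n=n^{-1/2}$ if $m=3$, $\nu_n=\ln n/n$ if $m=4$, and $\nu_n=1/n$ if $m\ge5$.

**Theorem 1** *There is a strategy $S$, computable in time polynomial in $m$ and $n$, such that*
$$
R(r,S)\le\frac{C}{\beta(r)\sqrt n}\quad\text{for every } r,\qquad\text{and}\qquad \int R(r,S)\,dr\le C\nu_n .
$$

**Proof.** Let $\bar s_{ij}$ be the average of $X_iX_j$ over the past events. Put $\hat s_{ij}=\max\{0,\bar s_{ij}\}$ and $\varepsilon_n=\max_{i\ne j}|\hat s_{ij}-s_{ij}|$. By Hoeffding's inequality,

$$
\mathrm P[\varepsilon_n\ge t]\le m^2e^{-nt^2/2}. \tag{3}
$$

As in [8], we recover $r$ from the identity $r_1^2=s_{12}s_{13}/s_{23}$. As in [3], the data choose which experts are compared.

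*First stage.* Renumber the experts so that $\hat s_{12}$ is the largest of all $\hat s_{ij}$, and $\hat s_{13}$ is the largest of all $\hat s_{1k},\hat s_{2k}$ with $k\ge3$. Put
$$
\hat r_1=\sqrt{\min\{1,\hat s_{12}\hat s_{13}/\hat s_{23}\}},\qquad \hat r_i=\hat s_{1i}/\hat r_1\quad(i\ge2),
$$
with $\hat r_1=1$ if $\hat s_{23}=0$. Since $\hat r_1>0$ and $\hat r_1^2\ge\hat s_{12}$, we have $\hat r\in[0,1]^m$.

*Second stage.* Return the sign of $\Delta_{\hat r}(x)$, or $x_1$ if it is zero. The products $L_{\hat r}(\pm x)$ can be computed and compared exactly in the field $\mathbb Q(\hat r_1)$ in polynomial time.

The vector $\hat r$ may be far from $r$. Nevertheless its pairwise products are accurate, and only they matter.

**Lemma 2** *$|\hat r_i\hat r_j-s_{ij}|\le19\varepsilon_n$ for all $i\ne j$.*

This lemma is proved in the Appendix.

**Lemma 3** *Let $r,r'$ be groups with $|r_ir_j-r_i'r_j'|\le\varepsilon$ for all $i\ne j$. If $\Delta_r(x)\Delta_{r'}(x)\le0$, then $\beta(r)|\Delta_r(x)|\le15m\varepsilon$.*

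**Proof.** Assume $r_1\ge\dots\ge r_m$. If $s_{12}\le2\varepsilon$, then (1) gives $r_3|\Delta_r(x)|\le r_3r_1\le2\varepsilon$.

Otherwise $s'_{12}\ge s_{12}/2$, and $s_{13},s_{23},s'_{13},s'_{23}\le\frac32s_{12}$. On the segment joining $(s_{13},s_{23},s_{12})$ to $(s'_{13},s'_{23},s'_{12})$, the partial derivatives of $(a,b,c)\mapsto ab/c$ are at most $3,3,9$ in absolute value. Hence $|r_3^2-r_3'^2|\le15\varepsilon$.

For odd $|I|$, the monomial $r_3\prod_{i\in I}r_i$ is a product of at most $m$ factors of the form $s_{ij}$ or $r_3^2$, all in $[0,1]$. So (1) yields $|r_3\Delta_r(x)-r_3'\Delta_{r'}(x)|\le15m\varepsilon$. The two terms have a nonpositive product, and the claim follows. □

Put $C_1=19\cdot15m$. By the two lemmas, $S$ deviates at $x$ only if $\beta|\Delta_r(x)|\le C_1\varepsilon_n$. By (3),
$$e_r(S,x)\le m^2\exp(-cn\beta^2\Delta_r(x)^2),$$
which gives the first assertion.

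For the second one, let
$$
V(\varepsilon)=\sum_x\int_{\beta|\Delta_r(x)|\le\varepsilon}|\Delta_r(x)|\,dr .
$$
The function $\Delta_r(x)$ is affine in $r_1$. Its slope has absolute value $\frac12q_{(r_2,\dots,r_m)}(x_2,\dots,x_m)$, which is at least $2^{-m}B_1$ by (2). Therefore

$$
\int_{|\Delta_r(x)|\le h}|\Delta_r(x)|\,dr_1\le C\min\{1,h^2\}/B_1. \tag{4}
$$

By symmetry we may integrate over $r_1\ge\dots\ge r_m$. Apply (4) with $h=\varepsilon/r_3$, and integrate over $r_4,\dots,r_m\le r_3$. We find that the groups whose second largest coordinate lies in a set $I$, and whose third largest lies in $I'$, contribute to $V(\varepsilon)$ at most

$$
C\int_I\frac{d\alpha}{\sqrt{1-\alpha^2}}\int_{I'}\min\Big\{1,\frac{\varepsilon^2}{b^2}\Big\}\frac{b^{m-3}\,db}{\sqrt{1-b^2}}. \tag{5}
$$

In particular, $V(K/\sqrt n)\le CK^2\nu_n$ for $K\ge1$. Splitting the range of $\varepsilon_n$ dyadically and using (3), we get for $k\ge1$

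$$
\begin{aligned}
&\sum_x\int|\Delta_r(x)|\;\mathrm P\big[\varepsilon_n>k/\sqrt n,\ \beta|\Delta_r(x)|\le C_1\varepsilon_n\big]\,dr\\
&\qquad\le\sum_{j\ge0}m^2e^{-4^jk^2/2}\,V(2^{j+1}C_1k/\sqrt n)\ \le\ Ce^{-k^2/4}\nu_n .
\end{aligned} \tag{6}
$$

The average regret of $S$ is at most $V(C_1/\sqrt n)$ plus (6) with $k=1$. □

**Remark 1.** The strategy $S$ uses the past only through the products $X_iX_j$, and it is odd in $x$. So its regret is the same on every outcome sequence.

**Remark 2.** The strategy in Theorem 1 of [8] has average regret at least $c/\sqrt n$ for every $m\ge3$. Indeed, if $r_3\le n^{-1/2}$, then $\bar s_{13}\le0$ with probability bounded below. That strategy then returns $x_1$ whenever $x_1\ne x_2$, even if the second expert is far better than all the others.

The next lemma shows that, to obtain exact constants, we need only control a strategy on a thin strip of groups.

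**Lemma 4** *For a sequence of strategies $T$ (one for each $n$) let*
$$
I_K(T)=\sum_x\int_{\beta|\Delta_r(x)|\le K/\sqrt n}|\Delta_r(x)|\,e_r(T,x)\,dr .
$$
*Then $\limsup_n R_m(n)/\nu_n\le\sup_{K\ge1}\limsup_n I_K(T)/\nu_n$.*

**Proof.** Fix $k\ge1$. Let $G$ be the set of groups $r'$ with $|r_i'r_j'-\hat s_{ij}|\le k/\sqrt n$ for all $i\ne j$. Define a new strategy as follows. If $G$ is empty, answer as $S$. If $\Delta_{r'}(x)$ has one and the same nonzero sign throughout $G$, return that sign. Otherwise answer as $T$.

Suppose that the new strategy deviates at $x$. Then $\Delta_r(x)\Delta_{r'}(x)\le0$ for some $r'\in G\cup\{\hat r\}$. By Lemmas 2 and 3,
$$\beta|\Delta_r(x)|\le C_1\max\{\varepsilon_n,k/\sqrt n\}.$$
If $\varepsilon_n\le k/\sqrt n$, then $r\in G$, so the answer was given by $T$. Hence (6) gives $R_m(n)\le I_{C_1k}(T)+Ce^{-k^2/4}\nu_n$. Let $n\to\infty$ and then $k\to\infty$. □

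## 4 Five or More Experts

If the past outcomes are revealed, multiplying each vector of estimates by its outcome gives a sample from $L_r$. The outcomes are independent of this sample and carry no further information. The Fisher information of $L_r$ in the parameter $w$ is $J_*=\operatorname{diag}(\operatorname{sech}^2w_i)$. By (2), that of $q_r$ is

$$
J=J_*-M,\qquad M=2^{-m}B\sum_{x'}\operatorname{sech}(w\cdot x')\,x'x'^{\top}. \tag{7}
$$

For $m\ge3$ and $r\in(0,1)^m$ the matrix $J$ is invertible. Indeed, let a dot denote differentiation along a vector $v$ in the $w$-space. The Cauchy–Schwarz inequality gives $|\dot s_{ij}|\le\sqrt{v^\top Jv}$. Also $2r_jr_k\dot r_i=r_k\dot s_{ij}+r_j\dot s_{ik}-r_i\dot s_{jk}$. Taking for $j,k$ the two best experts other than $i$, we obtain

$$
|v_i|\le\tfrac32\beta^{-2}\cosh^2w_i\,\sqrt{v^\top Jv}. \tag{8}
$$

Let $H_x=\{w\in(0,\infty)^m: w\cdot x=0\}$ be the set of groups tied at $x$. Give it the measure $dw'=dw_2\cdots dw_m$; any $m-1$ coordinates define the same measure. Put $\sigma^2=x^\top J^{-1}x$ and $\sigma_*^2=x^\top J_*^{-1}x$, and let

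$$
c_m=2^{-m-1}\sum_x\int_{H_x}B^3\sigma^2\,dw',\qquad c_m^*=2^{-m-1}\sum_x\int_{H_x}B^3\sigma_*^2\,dw'.
$$

**Theorem 2** *For $m\ge5$ we have $0<c_m<\infty$ and $nR_m(n)\to c_m$. For $m\ge2$ we have $0<c^*_m<\infty$ and $nR^*_m(n)\to c_m^*$.*

**Proof.** Positivity is clear.

*Lower bounds.* Fix $x$ and a compact set $F\subset H_x$. For $w\in F$ let $v(w)=J^{-1}x/\sigma^2$, so that $v\cdot x=1$ and $v^\top Jv=\sigma^{-2}$. The map $(w,u)\mapsto w+uv(w)$ is injective for small $|u|$: the inner product of the image with $x$ is $u$, and $v$ is Lipschitz on $F$. Its Jacobian tends to 1 as $u\to0$.

For fixed $t>0$, pair the groups $w\pm tv(w)/\sqrt n$. For them $\sqrt n\,\Delta(x)\to\pm2^{-m}Bt$ and $n\chi^2\to4t^2/\sigma^2$. By Lemma 1(b), their deviation probabilities at $x$ sum to at least $2\Phi(-t/\sigma)-o(1)$. By (2) and Fatou's lemma, the lower limit of $n$ times the contribution of $x$ to the average regret is at least
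$$
\int_F2^{-m}B^3\int_0^\infty2t\,\Phi(-t/\sigma)\,dt\,dw'=2^{-m-1}\int_FB^3\sigma^2\,dw' .
$$
Exhaust $H_x$ by sets $F$ and sum over $x$. This gives $\liminf nR_m(n)\ge c_m$, and $c_m<\infty$ follows from Theorem 1. The same argument with $J_*$ gives $\liminf nR^*_m(n)\ge c_m^*$.

*Upper bound for hidden outcomes.* Let $T$ be the weighted majority for the maximum likelihood estimate $\tilde w$ in the family $\{q_r:r\in[0,1]^m\}$. We use the classical theorem on maximum likelihood in multinomial families [1]. Suppose that a smooth family with compact parameter set has, at an interior point $w$, positive probabilities and invertible information $J$, and that no other point gives the same distribution. Then, under any parameters $w^{(n)}=w+O(n^{-1/2})$, the vector $\sqrt n(\tilde w-w^{(n)})$ tends in law to $N(0,J^{-1})$. These conditions hold on $(0,1)^m$ by (8) and the identity $r_i^2=s_{ij}s_{ik}/s_{jk}$.

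Split $I_K(T)$ according to $x$ and to the best expert, say the first. Replace the variable $r_1$ by $t=\sqrt n\,\Delta_r(x)$. Let $A\ge2^{-m}B_1$ be the absolute slope of $\Delta_r(x)$ in $r_1$. Multiplied by $n$, this part of $I_K(T)$ becomes
$$
\int\frac{|t|\,e_r(T,x)}{A}\ \mathbf 1\Big[\beta|t|\le K,\ \max_{i\ge2}r_i\le r_1\le1\Big]\,dt\,dr_2\cdots dr_m .
$$
Here $\beta$ is the second largest of $r_2,\dots,r_m$. The integrand is at most $C|t|\,\mathbf 1[\beta|t|\le K]/B_1$. As in (5), the integral of this bound is at most $CK^2\int_0^1b^{m-5}(1-b^2)^{-1/2}db$, which is finite for $m\ge5$.

Fix $t\neq0$ and $r_2,\dots,r_m$. As $n\to\infty$, $r_1$ tends to the root of $\Delta_r(x)=0$, which lies in $(-1,1)$. Outside a null set, this root differs from $\max_{i\ge2}r_i$. If it is smaller, the integrand is eventually zero. If it is larger, it defines a point $w\in H_x$. At this point $A=2^{-m}B\cosh^2w_1$, and
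$$e_r(T,x)\to\Phi\big(-|t|/(2^{-m}B\sigma)\big).$$
Integration of the limit over $t$ gives
$$2^{-m-1}B\sigma^2\operatorname{sech}^2w_1\,dr_2\cdots dr_m=2^{-m-1}B^3\sigma^2\,dw'.$$
By dominated convergence, $nI_K(T)\to c_m(K)\le c_m$, where $c_m(K)$ is the same integral restricted to $\beta|t|\le K$. Lemma 4 completes this case.

*Upper bound for revealed outcomes.* Substitute the sample mean of $L_r$ for $r$ in (1) and return the sign. Use the same variable $t$, with no strip and no splitting according to the best expert. Since $\Delta_r(x)$ is Lipschitz in $r$, Hoeffding's inequality bounds the integrand by the integrable function $C|t|e^{-ct^2}/B_1$. By the central limit theorem, the limit is as above with $\sigma_*$ in place of $\sigma$. Hence $\limsup nR_m^*(n)\le c_m^*<\infty$. □

## 5 Three and Four Experts

**Theorem 3** *As $n\to\infty$,*
$$
R_3(n)\sim\frac{8/3-2\ln2}{\sqrt{\pi n}},\qquad R_4(n)\sim\frac\pi2\cdot\frac{\ln n}n .
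$$

The regret will come from groups with two good experts, the *leaders*, and $m-2$ weak ones. We first introduce coordinates suited to such groups. Put
$$
s=r_1r_2,\quad d=r_1-r_2,\quad \ell=r_1+r_2=\sqrt{d^2+4s},\quad y=(r_3,\dots,r_m),\quad\rho=|y| .
$$
Then $dr=ds\,dd\,dy/\ell$. For any $m\ge3$ and $z\in\{\pm1\}^{m-2}$, direct multiplication gives

$$
\begin{aligned}
4q_r(1,1,z)&=(1+s)q_y(z)+\ell\,\Delta_y(z),\\
4q_r(1,-1,z)&=(1-s)q_y(z)+d\,\Delta_y(z),\\
4\Delta_r(1,-1,z)&=q_y(z)\,(d-d_0),\qquad d_0=d_0(s,y,z)=-(1-s)\Delta_y(z)/q_y(z).
\end{aligned} \tag{9}
$$

Recall also that $q_r$ is even and $\Delta_r$ is odd in $x$.

**Proof of Theorem 3.** For $m=3,4$ we have $\Delta_y(z)=2^{2-m}\,y\cdot z$ and $q_y(z)=2^{2-m}(1+O(\rho^2))$. Put
$$\tau=\frac{\sqrt{2(1-s)}}{\rho\sqrt n}.$$
Take two groups with the same $s$ and $y$, and with $d=d_+$ and $d=d_-$. Suppose that $s$ stays in a compact subset of $(0,1)$, that $\rho\to0$, and that $d_++d_-\to0$. Then $|\ell_+-\ell_-|=o(|d_+-d_-|)$, so the first line of (9) contributes negligibly to $\chi^2$. Since $\sum_z\Delta_y(z)^2/q_y(z)\sim\rho^2$, the second line gives

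$$
n\chi^2\sim\frac{n(d_+-d_-)^2\rho^2}{2(1-s)}=\frac{(d_+-d_-)^2}{\tau^2}. \tag{10}
$$

*Three experts, lower bound.* Fix distinct $r_1,r_2\in(0,1)$ and $t>0$, and let $r_3=t/\sqrt n$. At the four vectors with $x_1\ne x_2$ we have $\Delta_r(x)\to x_1d/8$. Pair this group with the one in which $r_1$ and $r_2$ are exchanged. By (10) and Lemma 1(b), their deviation probabilities sum to at least $2\Phi(-|d|/\tau)-o(1)$. There are three choices of the weakest expert, so Fatou's lemma gives

$$
\begin{aligned}
\liminf\sqrt n\,R_3(n)&\ge3\int_0^1\!\!\int_0^1\!\!\int_0^\infty\frac{|d|}2\,\Phi\Big(-\frac{|d|\,t}{\sqrt{2(1-s)}}\Big)\,dt\,dr_1\,dr_2\\
&=\frac3{2\sqrt\pi}\int_0^1\!\!\int_0^1\sqrt{1-r_1r_2}\,dr_1\,dr_2 .
\end{aligned} \tag{11}
$$

The last integral equals $\frac23\int_0^1\frac{1-u^{3/2}}{1-u}\,du=\frac23(\frac83-2\ln2)$. This yields the stated constant.

*Three experts, upper bound.* The strategy $T$ takes as leaders the pair with the largest $\bar s_{ij}$, say $1,2$. It returns $x_1$ if $\bar s_{13}\ge\bar s_{23}$, and $x_2$ otherwise.

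For $r_1,r_2,t$ fixed as above, $T$ finds the true leaders with probability tending to 1. If $x_1=x_2$, then $\Delta_r(x)\to x_1\ell/8$, so $e_r(T,x)\to0$. The variable $(X_1-X_2)X_3$ has mean $dt/\sqrt n$ and second moment $2(1-s)$. Hence $e_r(T,x)\to\Phi(-|d|/\tau)$ if $x_1\ne x_2$.

By bounded convergence, the part of $\sqrt n\,I_K(T)$ with $\beta\le\Lambda/\sqrt n$ has a limit not exceeding the right side of (11). By (5), the remaining part is at most $CK^2/\Lambda$. Let $\Lambda\to\infty$ and apply Lemma 4.

*Four experts, lower bound.* Let $x=\pm(1,-1,z)$ and $u=d-d_0$. For small $\delta>0$ and large $\Lambda$, consider the set $U=U(\delta,\Lambda)$ defined by
$$
\delta\le s\le1-\delta,\qquad n^{\delta-1/2}\le\rho\le n^{-\delta},\qquad|u|\le\Lambda\tau .
$$
Uniformly on $U$, the quantities $\rho,\tau,d_0,d$ tend to zero. Hence, for large $n$, $U$ consists of groups whose two best experts are $1,2$. On $U$ we have $|\Delta_r(x)|\sim|u|/16$ and $dr\sim ds\,du\,dy/(2\sqrt s)$.

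The vector $y$ ranges over a quarter of an annulus, on which $\int\rho^{-2}dy=\frac\pi2(\frac12-2\delta)\ln n$. There are six pairs of leaders and eight vectors $x$ for each pair. Therefore

$$
48\int_U|\Delta_r(x)|\,\Phi(-|u|/\tau)\,dr\ \sim\ 3\pi\Big(\frac12-2\delta\Big)\int_\delta^{1-\delta}\frac{1-s}{\sqrt s}\,ds\int_0^\Lambda t\,\Phi(-t)\,dt\cdot\frac{\ln n}n. \tag{12}
$$

The same computation shows that adding a uniform $o(1)$ to $\Phi$ does not change this asymptotics. As $\delta\to0$ and $\Lambda\to\infty$, the coefficient of $\ln n/n$ increases to $3\pi\cdot\frac12\cdot\frac43\cdot\frac14=\frac\pi2$.

Pair the groups in $U$ with $d=d_0\pm u$. By (10) and Lemma 1(b), their deviation probabilities sum to at least $2\Phi(-|u|/\tau)-o(1)$. This holds along every sequence of such pairs, hence uniformly. Thus $\liminf R_4(n)/\nu_n\ge\pi/2$.

*Four experts, upper bound.* Again $T$ takes the pair with the largest $\bar s_{ij}$, say $1,2$. If $x_1=x_2$, it returns $x_1$. Otherwise it forms the vectors $f^\pm=(\bar s_{1k}\pm\bar s_{2k})_{k=3,4}$ and computes
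$$
\tilde\theta=\frac{f^-\cdot f^+}{|f^+|^2},\qquad\tilde\ell=2\sqrt{\frac{\bar s_{12}}{1-\tilde\theta^2}},\qquad\tilde u=\tilde\theta\tilde\ell-d_0(\bar s_{12},f^+/\tilde\ell,z).
$$
At $x=\pm(1,-1,z)$ it returns $\pm\operatorname{sign}\tilde u$. If $\tilde u$ is zero or undefined, it returns $x_1$.

Take any sequence of groups in $U$. Then $n^{-1/2}=o(\rho)$ and $n^{-1/2}=o(\tau)$, and $T$ finds the true leaders with probability tending to 1. Let $\theta=d/\ell$, so that $\theta\to0$ and $\ell=2\sqrt{s/(1-\theta^2)}$. We have $f^+=\ell y+O_P(n^{-1/2})$. The vector $\xi=\sqrt n(f^--\theta f^+)$ is a normalized sum of independent copies of
$$\big((X_1-X_2)-\theta(X_1+X_2)\big)\,(X_3,X_4).$$
These are bounded and centered, with covariance $2(1-s)I+o(1)$. Hence $Z=\xi\cdot y/(\rho\sqrt{2(1-s)})$ tends in law to $N(0,1)$, and
$$
\tilde\theta-\theta=\frac{\xi\cdot f^+}{\sqrt n\,|f^+|^2}=\frac\tau\ell\,(Z+o_P(1)).
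$$
Since $\theta,\tau\to0$, we get $\tilde\theta^2-\theta^2=o_P(\tau)$. It follows that $\tilde\ell-\ell=o_P(\tau)$ and $f^+/\tilde\ell-y=o_P(\tau)$. As $d_0$ is smooth near $y=0$, we conclude that $\tilde u-u=\tau(Z+o_P(1))$. Thus $e_r(T,x)\le\Phi(-|u|/\tau)+o(1)$ uniformly on $U$.

It remains to show that the sets $U$ cover most of the strip in Lemma 4. Fix $K$ and a small $\eta>0$. Discard the groups whose second largest coordinate is outside $[\eta,1-\eta]$, and those with $\beta$ outside $[n^{\eta-1/2},n^{-\eta}]$. By (5), they contribute at most $CK^2(\sqrt\eta+o(1))\nu_n$ to $I_K(T)$.

Consider a remaining group in the strip, with leaders $1,2$. It has $\eta^2\le s\le1-\eta$, $\beta\le\rho\le\sqrt2\beta$, and $|\Delta_r(x)|\le Kn^{-\eta}$. For large $n$ this excludes $x_1=x_2$, where $|\Delta_r(x)|\ge\eta/8-O(\rho)$. By (9), $|u|\le CK/(\beta\sqrt n)\le\Lambda\tau$ for some $\Lambda$ depending only on $K$ and $\eta$. So the group lies in $U(\eta^2,\Lambda)$ for large $n$.

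Now (12) gives $\limsup I_K(T)/\nu_n\le\pi/2+CK^2\sqrt\eta$. Let $\eta\to0$ and apply Lemma 4. □

**Remark 3.** The first bound of Theorem 1 is tight for every $m\ge3$. Given $0<b\le1/4$, take $s=1/4$, $y=(b,0,\dots,0)$ and $d=d_0\pm u$, where $u=\frac14\min\{1,1/(b\sqrt n)\}$. Both groups have $r_1,r_2\in[0.3,0.8]$, so $\beta=b$. By (9), $\chi^2\le Cu^2b^2\le C/n$. By Lemma 1(a), every strategy has regret at least $c\min\{1,1/(b\sqrt n)\}$ on one of the two.

## 6 Large Groups

For $m\ge5$, hiding the outcomes multiplies the regret asymptotically by $c_m/c_m^*$. Experiments on estimating competences in [2] suggest that such a loss should fade in large groups. We find the exact exponential rate at which it does. In this section $C$ is an absolute constant.

**Theorem 4** *As $m\to\infty$, $\ c_m/c_m^*=1+(8/(3\pi))^{m+o(m)}$.*

**Proof.** We use the local limit theorem: the density of a normalized sum of independent copies of a centered variable with bounded density and finite variance converges uniformly to the normal density.

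Under the substitution $u_i=x_iw_i$, the sets $H_x$ tile the hyperplane $H=\{u:\sum u_i=0\}$ up to a null set. Let $U_i$ be independent with density $\frac2\pi\operatorname{sech}^3$. Then
$$
c_m^*=\frac m4\Big(\frac\pi4\Big)^{m-1}\mathrm E\operatorname{sech}(U_2+\dots+U_m)=(\pi/4)^{m+o(m)} .
$$
So it suffices to prove that $c_m-c_m^*=(2/3)^{m+o(m)}$. Let $N=J_*^{-1/2}MJ_*^{-1/2}$. Its eigenvalues lie in $[0,1)$; call the largest $\lambda$. We have

$$
N\preceq(I-N)^{-1}-I\preceq\lambda(I-N)^{-1}. \tag{13}
$$

*Lower bound.* By (7) and (13),
$$
\sigma^2-\sigma_*^2\ge2^{-m}B\sum_{x'}\operatorname{sech}(w\cdot x')\Big(\sum_ix_ix'_i\cosh^2w_i\Big)^2 .
$$
Changing $x_1'$ changes the inner sum by at least 2, so its square is at least 1 for at least half of the vectors $x'$. By Chebyshev's inequality, $|w\cdot x'|\le2|w|$ for at least three quarters of them. Hence, for any $\theta>0$,
$$\sigma^2-\sigma_*^2\ge\tfrac14Be^{-2|w|}\ge\tfrac14Be^{-1/\theta-\theta|w|^2}.$$
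Put $Z_\theta=\int_0^\infty e^{-\theta u^2}\operatorname{sech}^4u\,du$. For fixed $\theta$, the local limit theorem gives
$$
c_m-c_m^*\ge2^{-m-3}e^{-1/\theta}\int_H\prod_ie^{-\theta u_i^2}\operatorname{sech}^4u_i\ du_2\cdots du_m=Z_\theta^{\,m+o(m)} .
$$
Finally, $Z_\theta\to2/3$ as $\theta\to0$.

*Upper bound.* At the cost of a factor $m$, assume that $w_1$ is the largest weight. All diagonal entries of $M$ equal one number $\mu\le B$. Put
$$\eta=\mu\cosh^2w_1=N_{11}<1,\qquad\Gamma=\sum_{i\ge2}\cosh^2w_i .$$
Then $\lambda\le\operatorname{tr}N=\eta+\mu\Gamma\le m\eta\le mB_1\cosh w_1$. We claim that

$$
\sigma^2\le\frac{5m^2\,\Gamma\cosh^2w_1}{\beta^4(1-\eta)}. \tag{14}
$$

If $\mu\Gamma\le(1-\eta)/2$, then $1-\lambda\ge(1-\eta)/2$, and (14) follows from $\sigma^2\le\sigma_*^2/(1-\lambda)$. Otherwise $\cosh^2w_1<1/\mu<2\Gamma/(1-\eta)$. In this case (14) follows from (8), which gives
$$\sigma=\max\{x\cdot v:v^\top Jv\le1\}\le\tfrac32m\beta^{-2}\cosh^2w_1 .$$

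By (13), $\sigma^2-\sigma_*^2\le\lambda\sigma^2$. Also $B^3dw'=B_1\operatorname{sech}^3w_1\,dr_2\cdots dr_m$. Therefore

$$
c_m-c_m^*\le Cm^4\int\frac{\Gamma B_1^2}{\beta^4}\sum_z\frac{2^{-m}}{1-\eta}\ dr_2\cdots dr_m. \tag{15}
$$

Here $z=(x_2,\dots,x_m)$, and the tie condition determines $x_1$ and $w_1=\omega(z):=|\sum_{i\ge2}w_ix_i|$. The sum is over those $z$ for which this $w_1$ is the largest weight. Thus $\beta$ is the second largest of $r_2,\dots,r_m$.

To bound the sum, let $Y=(X_2,\dots,X_m)$ and $g=\tanh\omega(Y)$. The law of $Y$ does not depend on $r_1$, and given $Y$ the variable $X_1$ has mean $\pm r_1g$. Hence
$$
1-\eta=J_{11}\cosh^2w_1=\mathrm E\,\frac{(1-r_1^2)g^2}{1-r_1^2g^2}\ge\frac{r_1^2}{1+r_1^2}\,\mathrm P[\omega(Y)\ge w_1].
$$
By (2), the probability of a value of $Y$ increases with $\omega$. So the last probability is at least $2^{1-m}k(z)$, where $k(z)$ is the number of $z'$ with $\omega(z')\ge\omega(z)$. The sum in (15) is therefore at most
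$$\beta^{-2}\sum_z\frac1{k(z)}\le\beta^{-2}\sum_{k\le2^{m-1}}\frac1k\le m\beta^{-2}.$$

Lastly, $\Gamma B_1^2=\sum_{i\ge2}\prod_{j\ne1,i}(1-r_j^2)$. Let $m\ge10$. In each term choose eight of the factors and replace them by 1. Bound $\beta$ from below by the second largest of the eight corresponding coordinates. This variable is at most $t$ with probability at most $8t^7$, so its power $-6$ has a finite mean. Each of the other $m-10$ factors integrates to $2/3$. Thus $c_m-c_m^*\le Cm^6(2/3)^m$. □

## 7 Other Distributions of Competence

The number five reflects how common nearly useless experts are. Let now $r_1,\dots,r_m$ be independent, with a density lying between two positive multiples of $t^{a-1}$ on $(0,1)$, where $a>0$. Constants may depend on this density. We write $\asymp$ for equality up to constant factors.

**Theorem 5** *Let $m\ge3$. Let $\gamma$ be the least of the three numbers*
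$$
1,\qquad\frac{a(m-2)}2,\qquad\frac{am+1}4,
$$
*and suppose that exactly $k$ of them equal $\gamma$. Then both the least average regret and the average regret of $S$ have order $n^{-\gamma}(\ln n)^{k-1}$.*

The three numbers come, respectively, from nearly tied groups, from groups with only two good experts, and from groups in which all $r_i$ are about $n^{-1/4}$. The regret has order $1/n$ exactly when $m>\max\{2+2/a,\ 3/a\}$. So the answer is five for every density bounded away from zero and infinity. For $a=1/2$ seven experts are needed, and six give regret of order $(\ln n)^2/n$.

**Proof.** Put $\kappa=a(m-2)$ and
$$
W(\varepsilon)=\iint_{0<b<\alpha<1}\alpha^{2a-2}b^{\kappa-1}\min\{\alpha^2,\varepsilon^2/b^2\}\,db\,d\alpha .
$$
We show that both regrets have order $W(n^{-1/2})$, and then evaluate this integral.

*Upper bound.* Define $V$ as in Section 3, with the new distribution of $r$. Since $W(K\varepsilon)\le K^2W(\varepsilon)$ for $K\ge1$, the dyadic sum in (6) shows that it suffices to prove $V\le CW$. Assume $r_1\ge\dots\ge r_m$ and put $b=r_3$. Integration over $r_4,\dots,r_m$, even with the factors $(1-r_i^2)^{-1/2}$, gives at most $Cb^{a(m-3)}$.

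Suppose first that $r_1\le2^mr_2$, and put $\alpha=r_2$. By (1) and (4), integration over $r_1$ gives at most $C\alpha^{a-1}\min\{\alpha^2,\varepsilon^2/b^2\}/B_1$. We obtain the integral $W$ with the extra factor $(1-\alpha^2)^{-1/2}(1-b^2)^{-1/2}$. This factor changes only the constant. Indeed, the region $b>1/2$ contributes at most $C\min\{1,\varepsilon^2\}\le CW(\varepsilon)$. For fixed $b\le1/2$, the integrand of $W$ varies by a bounded factor over $1/2\le\alpha\le1$.

Suppose next that $r_1>2^mr_2$, and put $\alpha=r_1$. By (1), $2^{-m-1}\alpha\le|\Delta_r(x)|\le\alpha$, so the domain of integration lies in $\{\alpha b\le C\varepsilon\}$. After integration over $r_2\le\alpha$, the integrand is at most $C\alpha^{2a}b^{\kappa-1}\mathbf 1[\alpha b\le C\varepsilon]$. This is at most a constant times the integrand of $W$.

*Lower bound.* Use (9) with a fixed $x=(1,-1,z)$. Let $s=\alpha^2$ with $\alpha\le1/4$. Let $b=\max_iy_i\le c\alpha$, with $c\le1$ so small that $|d_0|\le\alpha/2$. Pair the groups with $d=d_0\pm u$, where $0<u\le\min\{\alpha/2,1/(b\sqrt n)\}$.

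Both groups have $r_1,r_2\in[\alpha/2,2\alpha]$. By (9), $|\Delta_r(x)|\asymp u$ and $\chi^2\le Cu^2b^2\le C/n$. The density of $(\alpha,u,b)$ has order $\alpha^{2a-2}b^{\kappa-1}$. By Lemma 1(a), every strategy has average regret at least
$$
c\int_0^{1/4}\!\!\int_0^{c\alpha}\alpha^{2a-2}b^{\kappa-1}\min\{\alpha^2,1/(nb^2)\}\,db\,d\alpha\ \ge\ cW(n^{-1/2}).
$$
The last step rescales $\alpha$ and $b$ by constants.

*Evaluation.* Substituting $\alpha=n^{-\xi}$ and $b=n^{-\zeta}$ gives
$$
W(n^{-1/2})=(\ln n)^2\iint_{0<\xi<\zeta}n^{-\varphi}\,d\xi\,d\zeta,\qquad\varphi=(2a-1)\xi+\kappa\zeta+\max\{2\xi,1-2\zeta\}.
$$
On the triangle with vertices $(0,0)$, $(0,\frac12)$, $(\frac14,\frac14)$ the function $\varphi$ is affine. Its values at the vertices are the three numbers in the theorem. In barycentric coordinates, each vertex with value above $\gamma$ contributes a factor of order $1/\ln n$. So the integral over the triangle has order $n^{-\gamma}(\ln n)^{k-3}$.

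Every other point of the domain is $tP$, with $t\ge1$ and $P$ on the edge $\xi+\zeta=\frac12$. There $\varphi(tP)=t\varphi(P)\ge\varphi(P)+\gamma(t-1)$. Hence these points contribute $O(1/\ln n)$ times the integral along that edge, and the latter is $O(n^{-\gamma}(\ln n)^{k-2})$. Thus $W(n^{-1/2})\asymp n^{-\gamma}(\ln n)^{k-1}$. □

## 8 Conclusion

In all our limits the number of events grows first. It remains open whether $\sup_nR_m(n)/R_m^*(n)$ also tends to 1 as $m$ grows, and at what rate.

A second question concerns computation. The optimal strategy of [8] attains our constants and runs in polynomial time for each fixed $m$. The strategy $S$ is polynomial in both $m$ and $n$, but we have proved only that its regret has the right order. Does a strategy as simple as $S$ attain the constants?

Finally, an expert may have different competences on the two outcomes. That model has more singular groups, and we do not know how many experts it needs.

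## 9 Appendix. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The sum of the errors of any test is at least $\frac12\exp(-n\,\mathrm{KL}(P'\|P))$, and $\mathrm{KL}(P'\|P)\le\chi^2$ [12, Section 2.4]. This proves (a).

For (b), pass to a subsequence on which $n\chi^2\to h^2$. If $h=0$, the claim follows from Pinsker's inequality. Let $h>0$. Since $P'/P-1=O(n^{-1/2})$, Taylor's formula shows that $\ln(P'/P)$ has mean $-\chi^2/2$ under $P$, mean $\chi^2/2$ under $P'$, and variance $\chi^2$ under both, all up to $O(n^{-3/2})$. By Lindeberg's theorem, the log likelihood ratio of the sample tends in law to $N(-h^2/2,h^2)$ and $N(h^2/2,h^2)$ respectively. The best test compares it with zero, so each of its errors tends to $\Phi(-h/2)$. □

**Proof of Lemma 2.** Use the numbering of the first stage, and write $\varepsilon=\varepsilon_n$. Since $\hat r_1\hat r_i=\hat s_{1i}$, only pairs of distinct $i,j\ge2$ need proof. For them
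$$\hat r_i\hat r_j=\hat s_{1i}\hat s_{1j}/\hat r_1^2,\qquad \hat s_{1i}\hat s_{1j}\le\hat s_{12}\hat s_{13}.$$

Assume first that $\hat s_{13}\le2\varepsilon$. Then $\hat r_i\hat r_j\le2\varepsilon$, because $\hat r_1^2\ge\hat s_{12}$. Also $s_{1k},s_{2k}\le3\varepsilon$ for all $k\ge3$. If $i,j\ge3$, then $s_{ij}s_{12}=s_{1i}s_{2j}\le9\varepsilon^2$ and $s_{12}\ge s_{ij}-2\varepsilon$, whence $s_{ij}\le5\varepsilon$. So both $\hat r_i\hat r_j$ and $s_{ij}$ lie in $[0,5\varepsilon]$.

Assume now that $\hat s_{13}>2\varepsilon$. Then $r_2/r_1=s_{23}/s_{13}\le3$, and $r_k/r_1=s_{2k}/s_{12}\le3$ for $k\ge3$. Put $\mu=r_1^{-2}\ge1$. We have $\mu s_{1i}\le3$ and $\mu\hat s_{1j}\le\mu\hat s_{12}\le2\mu s_{12}\le6$. Since $s_{ij}=\mu s_{1i}s_{1j}$,

$$
|\mu\hat s_{1i}\hat s_{1j}-s_{ij}|\le\varepsilon\mu(\hat s_{1j}+s_{1i})\le9\varepsilon. \tag{16}
$$

In particular, $|\mu\hat s_{12}\hat s_{13}-\hat s_{23}|\le10\varepsilon$. The number $\hat\mu=\hat r_1^{-2}$ equals $\max\{1,\hat s_{23}/(\hat s_{12}\hat s_{13})\}$, and $\mu\ge1$. Hence
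$$|\hat\mu-\mu|\,\hat s_{1i}\hat s_{1j}\le|\hat\mu-\mu|\,\hat s_{12}\hat s_{13}\le10\varepsilon .$$
Together with (16), this gives $|\hat r_i\hat r_j-s_{ij}|\le19\varepsilon$. □
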